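# The Query Cost of Attaining the Smooth Max Entropy in Source Resolvability with $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-length source resolvability for general sources on a finite alphabet $\mathcal X$, under $f$-divergences with $f(u)/u\to0$ as $u\to\infty$. Nomura and Yagi expressed the first- and second-order optimum rates through the smooth max entropy. They assumed conditions C3) and C3'), respectively, on the growth of $f$ at zero, and asked whether C3) is necessary. Their mapping is built from exponentially many probabilities. We consider deterministic generators that learn the source only by querying probabilities of prefixes, and that must serve every source whose smooth max entropy rate is at most $h<\log|\mathcal X|$. With $e^{n\kappa+o(n)}$ queries and $\kappa\le h$, the optimum rate is exactly

$$h+\frac{\big(\theta(\log|\mathcal X|-h)-\kappa\big)^+}{1+\theta},\qquad \theta=\limsup_{t\downarrow0}\frac{\log f(t)}{\log(1/t)},$$

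and for $\kappa>h$ it is $h$. We also determine the second-order rate. In this model, C3) and C3') are necessary and sufficient for the first- and second-order formulas of Nomura and Yagi to be attained in polynomial time. For binary sources described by circuits, and $f$ growing at least like a power of $1/t$, attaining the first-order formula in polynomial time is equivalent to $\mathrm{prBPP}=\mathrm{prP}$.

## I. Introduction

In the source resolvability problem, a uniform random number of size $M_n$ is mapped to a word of length $n$, whose distribution should be close to that of a target $X^n$. The aim is to make $M_n$ small. Han and Verdú [2] and Steinberg and Verdú [3] found the optimum rate for the variational distance, and Uyematsu [4] expressed it through the smooth max entropy. Nomura [5] treated a class of $f$-divergences by information spectrum methods. Nomura and Yagi [1] then showed that the first- and second-order optimum rates are given by the smooth max entropy with parameter $1-f^{-1}(D)$, where $D$ is the permitted divergence.

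The formulas in [1] and [5] assume that $f(t)$ grows slowly as $t\downarrow0$. The assumption is called C3) at first order and C3') at second order, and [1] closes by asking whether C3) is needed. That paper also proposes its direct theorem as a way to construct optimum mappings in practice. The construction, however, lists and sorts exponentially many words. We ask how far it can be improved in this respect, and find that the two questions have a common answer.

Our generators can ask for the probability that $X^n$ begins with a given word. This is the access used in arithmetic coding and supplied by an autoregressive model. A generator is deterministic apart from its uniform input, and it must work for all general sources on a finite alphabet whose smooth max entropy rate is at most $h<\log|\mathcal X|$. For $f$ with $f(u)/u\to0$ we prove the following.

- The trade-off between the rate and the number of queries has an exact formula, at first order (Theorem 3.3) and at second order (Theorem 5.1).
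- Under C3), every rate above $h$ is achieved in polynomial time. If C3) fails, rates near $h$ require exponentially many queries. For the $\chi^2$-divergence of the output from the target, the optimum rate with subexponentially many queries is $(h+\log|\mathcal X|)/2$. Condition C3') likewise characterizes polynomial-time attainability at second order.
- Suppose that the generator is instead given a circuit for a binary source, and that $f$ grows at least like a power of $1/t$. Then the loss can be removed in polynomial time if and only if $\mathrm{prBPP}=\mathrm{prP}$ (Theorem 6.1).

Among related works, Yu and Tan [6] treated memoryless sources under Rényi divergences of all orders, and Berta, Cheng and Tomamichel [7] obtained second-order rates of privacy amplification under $f$-divergences. Neither restricts access to the source distribution. The interval algorithm of Han and Hoshi [8] uses only prefix probabilities, and Watanabe and Han [9] analyzed it for exact, variable-length generation of general processes. Dubrov and Ishai [10] studied the number of random bits needed for efficient sampling in variational distance. Trevisan, Vadhan and Zuckerman [11] studied efficient compression of samplable sources. Draper and Saad [12] proved space lower bounds for entropy-efficient sampling. To our knowledge, the query cost of resolvability under $f$-divergences has not been determined before.

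Several of our tools come from the theory of samplers, surveyed in [13]. They are the adversary argument used for sampler lower bounds [14], walks on expanders [15], random dispersers [16], and search guided by approximate counts [17]. These tools find an element of a dense set. When $f(0)=\infty$ this is not sufficient, because one overweighted word can make the divergence large. Our constructions therefore bound the probability of every output, including the outputs produced when the search fails.

Section II fixes the notation and the model. Section III derives the first-order formula, and Section IV evaluates it for particular divergences. Section V treats the second order and Section VI treats circuits. Sections VII and VIII discuss the scope of the results.

## II. Preliminaries

Logarithms are natural. We write $k=|\mathcal X|\ge2$, $\ell=\log k$ and $P=P_{X^n}$. A general source $\mathbf X=\{X^n\}_{n\ge1}$ is an arbitrary sequence of random variables with $X^n\in\mathcal X^n$. The variable $U_M$ is uniform on $\mathcal U_M=\{1,\dots,M\}$.

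### A. $f$-divergences

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and put $f(0)=\lim_{t\downarrow0}f(t)$. **Throughout the paper** we assume the first two conditions of [1].

**C1)** $f$ is nonincreasing and $f(0)>0$.

**C2)** $f(u)/u\to0$ as $u\to\infty$.

Any nonlinear $f$ with finite $\lim_{u\to\infty}f(u)/u$ can be brought to this form without changing the divergence [1, Lemma 5.1]. Under C2),

$$D_f(P\|Q)=\sum_{x:\,Q(x)>0}Q(x)\,f\!\left(\frac{P(x)}{Q(x)}\right).$$

We do not assume the other two conditions of [1].

**C3)** $e^{-na}f(e^{-nb})\to0$ for all $a,b>0$.

**C3')** $e^{-\sqrt n\,a}f(e^{-nb})\to0$ for all $a,b>0$.

Define two numbers in $[0,\infty]$:

$$\theta=\limsup_{t\downarrow0}\frac{\log f(t)}{\log(1/t)},\qquad \sigma=\limsup_{t\downarrow0}\frac{\log f(t)}{\sqrt{\log(1/t)}}.$$

Fix $b>0$. Every small $t$ lies between two consecutive numbers $e^{-nb}$, and $f$ is monotone. Hence

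$$\limsup_{n\to\infty}\frac{\log f(e^{-nb})}{n}=\theta b,\qquad \limsup_{n\to\infty}\frac{\log f(e^{-nb})}{\sqrt n}=\sigma\sqrt b. \tag{1}$$

Thus C3) is equivalent to $\theta=0$, and C3') is equivalent to $\sigma=0$.

**Lemma 2.1.**

(i) Let the distribution $Q$ be a finite sum $\sum_iQ_i$, where $0\le Q_i\le\Lambda_iP$ pointwise, $\Lambda_i\ge1$, and $Q_i$ has total mass at most $\eta_i$. For positive weights $\omega_i$ summing to one,

$$D_f(P\|Q)\le\sum_i\eta_i\,f(\omega_i/\Lambda_i).$$

(ii) Let $Q$ be the law of $\phi(U_M)$, where $M\le k^n$. Suppose that $\phi$ maps at least $K$ inputs to words $x$ with $P(x)=k^{-n}$. Then, with $c=-f'(1+)\ge0$,

$$D_f(P\|Q)\ge\frac KM\,f(Mk^{-n})-c.$$

*Proof:* (i) We have $P\ge\sum_i\omega_iQ_i/\Lambda_i$. Wherever $Q>0$, monotonicity and convexity give $f(P/Q)\le\sum_i(Q_i/Q)f(\omega_i/\Lambda_i)$. Multiply by $Q$, sum over the words, and use $f\ge0$ on $(0,1]$.

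(ii) The words in question have total $Q$-probability at least $K/M$, and each satisfies $P(x)/Q(x)\le Mk^{-n}\le1$. Convexity gives $f(t)\ge-c(t-1)\ge-ct$, so the remaining words contribute at least $-c$. ∎

### B. Smooth Rényi entropy

Fix $D\in[0,f(0))$ and put $\tau=f^{-1}(D):=\inf\{t:f(t)=D\}$. Then $0<\tau\le1$ and $f(\tau)=D$. The smooth max entropy is

$$H_0(\delta|X^n)=\min\{\log|B|:\ B\subset\mathcal X^n,\ P(B)\ge1-\delta\}.$$

Define

$$\overline H_0(D|\mathbf X)=\lim_{\nu\downarrow0}\limsup_{n\to\infty}\frac{H_0(1-\tau+\nu|X^n)}{n},$$

$$\overline H_0(D,R|\mathbf X)=\lim_{\nu\downarrow0}\limsup_{n\to\infty}\frac{H_0(1-\tau+\nu|X^n)-nR}{\sqrt n}.$$

We call the first quantity the smooth max entropy rate. By [1, Theorems 3.3 and 7.1], these are the first- and second-order optimum rates of unrestricted mappings, under C3) and C3') respectively.

Given $T\ge1$, call $x$ *heavy* if $P(x)\ge1/T$. Let $p_n(T)$ be the total probability of the heavy words.

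**Lemma 2.2.** Let $\gamma>0$. We have $\liminf_np_n(T_n)\ge\tau$ in each of the following cases:

- $\overline H_0(D|\mathbf X)\le h$ and $T_n\ge e^{n(h+\gamma)}$;
- $\overline H_0(D,R|\mathbf X)\le L$ and $T_n\ge e^{nR+\sqrt n(L+\gamma)}$.

*Proof:* Fix $\nu\in(0,\tau)$ and take a set attaining $H_0(1-\tau+\nu|X^n)$. Removing its words that are not heavy gives

$$p_n(T_n)\ge\tau-\nu-e^{H_0(1-\tau+\nu|X^n)}/T_n.$$

The limits over $\nu$ above are suprema, so the last term tends to zero in both cases. Let $\nu\downarrow0$. ∎

### C. Generators

For a word $v$ of length $|v|\le n$, let $P(v)$ be the probability that $X^n$ begins with $v$.

**Definition 2.1.** An *$(M,q)$-generator* is a deterministic procedure that receives $u\in\mathcal U_M$, adaptively asks for at most $q$ values $P(v)$, and outputs a word $\phi^P(u)\in\mathcal X^n$. It may depend on $n$, $f$, $D$ and the rate parameters. It depends on $P$ only through the answers, which are exact.

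We write $Q$ for the law of $\phi^P(U_M)$. Queries used for preprocessing count towards $q$.

A sequence of generators runs in *polynomial time* if one algorithm computes the output from $n$, $u$ and $O(n)$ bits of source-independent parameters, using polynomially many queries, bit operations and arithmetic operations on the answers. Comparison and integer part count as arithmetic operations. For rational answers, our polynomial-time generators also have polynomial bit complexity.

## III. Source Resolvability with Limited Queries

**Definition 3.1.** Let $0\le h<\ell$ and $\kappa\ge0$. A rate $R$ is *$(D,h,\kappa)$-achievable* if there are $(M_n,q_n)$-generators with

$$\limsup_{n\to\infty}\frac1n\log M_n\le R,\qquad\limsup_{n\to\infty}\frac1n\log q_n\le\kappa,$$

such that $\limsup_nD_f(P\|Q)\le D$ for every general source with $\overline H_0(D|\mathbf X)\le h$.

**Definition 3.2** (First-order optimum rate). $S^{(f)}(D,h,\kappa)$ is the infimum of the $(D,h,\kappa)$-achievable rates.

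We prove a direct theorem and a converse theorem, and then combine them. The direct theorem needs some preparation.

**Lemma 3.1.** Attach a nonnegative integer $C(v)$ to every word $v$ of length at most $d$ over a finite alphabet. Suppose that $C(\emptyset)\ge M$ and that $\sum_aC(va)\ge C(v)$ whenever $|v|<d$. Then there is a map from $\mathcal U_M$ to the words of length $d$ under which each word $x$ has at most $C(x)$ preimages. It is evaluated by computing $C$ at the children of $d$ words.

*Proof:* Start at the empty word with index $i=u$. At a word $v$ with index $1\le i\le C(v)$, move to the first child $va$ with $\sum_{a'\le a}C(va')\ge i$, and subtract $\sum_{a'<a}C(va')$ from $i$. The new index lies in $\{1,\dots,C(va)\}$. Distinct inputs that reach the same word carry distinct indices. ∎

**Lemma 3.2.** For every $M$ there is an $(M,kn)$-generator $\psi$ that, for every $P$, maps at most $(M+k^n)P(x)$ inputs to each word $x$. It runs in polynomial time if $\log M=O(n)$.

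*Proof:* Put $\Lambda=M+k^n-1$ and

$$C(v)=\big(\lfloor\Lambda P(v)\rfloor-k^{n-|v|}+1\big)^+.$$

Then $C(\emptyset)=M$, and $C(x)\le\Lambda P(x)$ for $|x|=n$. Since $\sum_a\lfloor\Lambda P(va)\rfloor\ge\lfloor\Lambda P(v)\rfloor-(k-1)$, we have

$$\sum_aC(va)\ge\lfloor\Lambda P(v)\rfloor-(k-1)-k^{n-|v|}+k=\lfloor\Lambda P(v)\rfloor-k^{n-|v|}+1.$$

The left side is also nonnegative, so it is at least $C(v)$. Apply Lemma 3.1. ∎

This bound is the classical guarantee of Jefferson's apportionment method [18]. The lemma obtains it from $kn$ probabilities instead of $k^n$.

Next we use a fixed-length form of the interval algorithm [8]. Given $T\ge1$, let $N$ be the least power of four with $N\ge nT$, and let $\mathcal G=\{0,\dots,N-1\}$. Divide $[0,1)$ into half-open intervals of lengths $P(x)$, in lexicographic order. For $a\in\mathcal G$, let $G(a)$ be the word whose interval contains $a/N$. Both $G(a)$ and $P(G(a))$ are found with $kn$ queries. Put

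$$A=\{a\in\mathcal G:\ G(a)\text{ is heavy}\},\qquad\alpha=|A|/N.$$

The size of $G^{-1}(x)$ differs from $NP(x)$ by at most one, and $NP(x)\ge n$ for heavy $x$. Therefore

$$|G^{-1}(x)|\le\Big(1+\frac1n\Big)NP(x)\ \text{ for heavy }x,\qquad\alpha\ge\Big(1-\frac1n\Big)p_n(T). \tag{2}$$

Finally, since $N$ is a square, $\mathcal G$ carries the Margulis–Gabber–Galil graph [19, Construction 8.1 and Theorem 8.2]. This is an undirected 8-regular multigraph whose neighbors are computable in time polynomial in $\log N$. Its transition matrix $W$ satisfies

$$\|W-W_0\|\le5\sqrt2/8<\lambda:=9/10, \tag{3}$$

where every entry of $W_0$ is $1/N$ and $\|\cdot\|$ is the Euclidean operator norm.

**Theorem 3.1.** Assume $\theta<\infty$. Let $T_n$ be positive integers, let $N_n$ be defined as above, and let $M_n=8^{r_n}N_n$. Suppose that the integers $r_n$ satisfy $r_n\ge\lceil\log^2n\rceil^2$ for large $n$, and that $\log M_n=O(n)$. Then there are generators with $M_n$ inputs such that every source with $\liminf_np_n(T_n)\ge\tau$ satisfies

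$$D_f(P\|Q)\le D+o(1)+\varepsilon_n\,f\!\left(\frac{M_n}{n(M_n+k^n)}\right). \tag{4}$$

They can be chosen in either of two ways.

(a) They run in polynomial time, and $\varepsilon_n=e^{-\tau r_n/20}$.

(b) For any given powers of two $g_n$ with $1\le g_n\le N_n$, they make $O(n^2g_n)$ queries, and $\varepsilon_n=N_n/(g_nM_n)$.

*Proof:* We drop the subscript $n$ and put $w=\lceil\log^2n\rceil$. By (2), $\liminf_n\alpha\ge\tau$, so in the analysis we may assume $\alpha\ge\tau/2$.

Read the input $u$ as a vertex and $r$ edge labels. These define a walk $a_0,\dots,a_r$, and each $a_i$ is uniform on $\mathcal G$. Both versions use the following objects, which we specify at the end of the proof:

- maps $\pi_1,\dots,\pi_s:\mathcal U_M\to\mathcal G$, where $s=O(n)$ and each $\pi_i(U_M)$ is uniform;
- a set $A^+\subset\mathcal G$ and a map $\rho:A^+\to A$ that is at most $b$-to-one, where $b=O(1)$.

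The generator has three stages.

1. Examine $a_0,a_w,\dots,a_{(w-1)w}$, and select the first that lies in $A$.
2. If there is none, select $\rho(\pi_i(u))$ for the first $i$ with $\pi_i(u)\in A^+$.
3. If a point $a$ has been selected, output $G(a)$. Otherwise output $\psi^P(u)$ from Lemma 3.2.

*Analysis of stage 1.* Let $\Pi$ be the coordinate projection onto $\mathcal G\setminus A$, and let $\mathbf u$ be the uniform probability vector. The probabilities of selection in stage 1 form the vector

$$\mu_1=\sum_{i=0}^{w-1}(I-\Pi)(W^w\Pi)^i\mathbf u.$$

Replacing $W^w$ by $W_0$ gives $\mu_0=\sum_{i=0}^{w-1}(1-\alpha)^i\,\mathbf 1_A/N$. This vector has mass $1-(1-\alpha)^w$ and entries at most $1/(\alpha N)$. By (3) and telescoping, $\|(W^w\Pi)^i-(W_0\Pi)^i\|\le i\lambda^w$. Since $\|\mathbf u\|_2=N^{-1/2}$, the Cauchy–Schwarz inequality gives $\|\mu_1-\mu_0\|_1\le w^2\lambda^w$. Hence the pointwise minimum $\mu'=\min\{\mu_0,\mu_1\}$ has mass at least $1-\zeta$, where

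$$\zeta=(1-\alpha)^w+w^2\lambda^w=e^{-\Omega(\log^2n)}.$$

*The divergence.* Let $\mu\ge\mu_1$ be the vector of probabilities of selection in stages 1 and 2 together. It is supported on $A$, and the union bound gives $\mu\le(w+sb)/N$.

Write $Q=Q_1+Q_2+Q_3$. Here $Q_1$ and $Q_2$ are the images of $\mu'$ and $\mu-\mu'$ under $G$, and $Q_3$ comes from the inputs passed to $\psi$. By (2) and Lemma 3.2,

$$Q_1\le\frac{1+1/n}{\alpha}P,\qquad Q_2\le2(w+sb)P,\qquad Q_3\le\frac{M+k^n}{M}P.$$

The mass of $Q_2$ is at most $\zeta$. We show below that the mass of $Q_3$ is at most $\varepsilon$. Lemma 2.1(i), with weights $1-2/n$, $1/n$ and $1/n$, then gives

$$D_f(P\|Q)\le f\!\left(\frac{(n-2)\alpha}{n+1}\right)+\zeta\,f\!\left(\frac1{2n(w+sb)}\right)+\varepsilon\,f\!\left(\frac M{n(M+k^n)}\right).$$

The first term is at most $f(\tau)+o(1)=D+o(1)$. Since $\theta<\infty$, the second is at most $\zeta n^{O(1)}=o(1)$. This is (4).

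*Version (a).* Take $s=r$, $\pi_i(u)=a_i$, $A^+=A$, and let $\rho$ be the identity. The generator runs in polynomial time. It uses $\psi$ only if the whole walk avoids $A$, which has probability at most $\|\Pi W\Pi\|^r$.

By (3), $W=(1-\lambda)W_0+\lambda E$ for a matrix $E$ with $\|E\|\le1$. Also $\|\Pi W_0\Pi\|=1-\alpha$. Therefore

$$\|\Pi W\Pi\|\le(1-\lambda)(1-\alpha)+\lambda=1-\alpha/10\le e^{-\tau/20},$$

as required.

*Version (b).* Partition $\mathcal G$ into $N/g$ fixed blocks of size $g$. Let $A^+$ be the union of the blocks that contain at least $\tau g/4$ points of $A$. Then $|A^+|/N\ge\alpha-\tau/4\ge\tau/4$. On each such block, let $\rho$ distribute the $g$ points cyclically over the points of $A$ in that block. We may take $b=\lceil4/\tau\rceil$.

Put $s=\lceil(4/\tau)\log(4M)\rceil$. Draw $\pi_1,\dots,\pi_s$ independently and uniformly from the maps whose fibers all have size $M/N$. Fix a union of blocks $Y$ with $|Y|\ge\tau N/4$, and a set $F$ of $N/g$ inputs. The values of $\pi_i$ on $F$ are draws without replacement from $M/N$ copies of $\mathcal G$. Hence all the sets $\pi_i(F)$ avoid $Y$ with probability at most

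$$(1-\tau/4)^{sN/g}\le(4M)^{-N/g}.$$

There are at most $(2M)^{N/g}$ pairs $(Y,F)$, so some choice of the maps excludes this event for every pair. We fix such a choice, which does not depend on $P$. Taking $Y=A^+$ shows that fewer than $N/g$ inputs are passed to $\psi$.

Testing membership in $A^+$ and evaluating $\rho$ requires $G$ on one block. The number of queries is therefore at most $(w+sg+1)kn=O(n^2g)$. ∎

**Theorem 3.2.** Let $2\le m\le n$, $1\le K\le M\le k^n$ and $J\ge1$ be integers with

$$JK(q+1)n^3\le k^{m-1}.$$

For any collection of $J$ $(M,q)$-generators there is a distribution $P$ on $\mathcal X^n$ with the following properties.

(i) $P$ is the law of $n$ consecutive symbols of a stationary Markov chain of order $m$.

(ii) Some set of $k^m$ words has probability at least $1-1/n$.

(iii) Each of the $J$ generators satisfies $D_f(P\|Q)\ge\frac KMf(Mk^{-n})-c$.

*Proof:* Run each generator on the inputs $1,\dots,K$ against the uniform distribution, so that a query $v$ is answered by $k^{-|v|}$. Record all queries and outputs. Let $B\subset\mathcal X^{m-1}$ consist of all strings of $m-1$ consecutive symbols in the recorded words. Then $|B|\le JK(q+1)n\le k^{m-1}/n^2$.

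Let $(X_1,\dots,X_m)$ be uniform. For $i>m$, call $(X_{i-m+1},\dots,X_{i-1})$ the context of $X_i$, and set

$$X_i=\begin{cases}\text{a fresh uniform symbol},&\text{if the context is in }B,\\ X_{i-m},&\text{otherwise.}\end{cases}$$

Suppose that $(X_{i-m},\dots,X_{i-1})$ is uniform. Given the context, $X_i$ is then uniform in both cases, so $(X_{i-m+1},\dots,X_i)$ is uniform. This proves (i).

Each context is thus uniform, and the probability that some context lies in $B$ is at most $n|B|k^{1-m}\le1/n$. Outside this event $X^n$ is determined by its first $m$ symbols through periodic repetition. This proves (ii).

Every context in a recorded word $v$ lies in $B$, so $P(v)=k^{-|v|}$. By induction on the queries, each recorded run is the same under $P$ as under the uniform distribution. Each generator therefore maps the inputs $1,\dots,K$ to words of probability $k^{-n}$. Lemma 2.1(ii) gives (iii). ∎

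We apply this theorem in the following form.

**Corollary 3.1.** Consider $(M_n,q_n)$-generators and reals $V_n\ge1$ with $\limsup_n\frac1n\log\max\{V_n,q_n+1,M_n\}<\ell$. For each of the bounds

$$D_f(P\|Q)\ge f(M_n/V_n), \tag{5}$$

$$D_f(P\|Q)\ge\min\Big\{1,\frac{V_n}{2(q_n+1)M_n}\Big\}\,f(M_nk^{-n})-c, \tag{6}$$

there is a general source that satisfies the bound for all large $n$ and, for every $\delta\in(0,1)$, satisfies

$$H_0(\delta|X^n)\le\log\max\{V_n,q_n+1\}+O(\log n).$$

*Proof:* For (5), let $P$ be uniform on $\lceil V_n\rceil$ words. Jensen's inequality gives $D_f(P\|Q)\ge f(P(\operatorname{supp}Q))\ge f(M_n/V_n)$.

For (6), let $m$ be the least integer with $k^{m-1}\ge n^3\max\{V_n,q_n+1\}$. Then $2\le m\le n$ for large $n$. Apply Theorem 3.2 with $J=1$ and

$$K=\min\Big\{M_n,\Big\lfloor\frac{k^{m-1}}{n^3(q_n+1)}\Big\rfloor\Big\},$$

and use $\lfloor y\rfloor\ge y/2$ for $y\ge1$. The entropy bound follows from (ii). ∎

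We can now state the general formula.

**Theorem 3.3.** Under C1) and C2), for $0\le D<f(0)$ and $0\le h<\ell$,

$$S^{(f)}(D,h,\kappa)=\begin{cases}h+\dfrac{(\theta(\ell-h)-\kappa)^+}{1+\theta},&0\le\kappa\le h,\\[2mm] h,&\kappa>h.\end{cases}$$

For $\theta=\infty$ the first expression is read as $\ell$.

*Proof:* Denote the right side by $R^*$.

(Direct Part:) First let $\kappa\le h$ and $\theta<\infty$, so that $R^*<\ell$. Given $R\in(R^*,\ell)$, choose $\gamma>0$ with

$$h+\gamma<R,\qquad h+\gamma-\kappa-R+\theta(\ell-R)<0. \tag{7}$$

Let $T_n=\lceil e^{n(h+\gamma)}\rceil$. Let $r_n$ be the largest integer with $8^{r_n}N_n\le e^{nR}$, so that $r_n=\Theta(n)$. Let $g_n$ be the largest power of two not exceeding $e^{n\kappa}$. By Lemma 2.2, Theorem 3.1(b) applies to every source with $\overline H_0(D|\mathbf X)\le h$. In (4) we have

$$\varepsilon_n=e^{n(h+\gamma-\kappa-R)+o(n)},\qquad f\!\left(\frac{M_n}{n(M_n+k^n)}\right)\le e^{n\theta(\ell-R)+o(n)}.$$

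Their product tends to zero by (7), so $R$ is achievable.

Next let $\kappa\le h$ and $\theta=\infty$. Lemma 3.2 with $M_n=nk^n$ gives $Q\le(1+1/n)P$. Hence $D_f(P\|Q)\le f(n/(n+1))\to0$, and the rate $\ell$ is achievable.

Finally let $\kappa>h$. Take $0<\gamma<\kappa-h$, $T_n=\lceil e^{n(h+\gamma)}\rceil$ and $M_n=nN_n$. The generator finds all of $A$ with $knN_n$ queries, distributes the inputs cyclically over $A$, and applies $G$. If $A$ is empty, it outputs a fixed word. Each point of $A$ receives at most $(1+1/n)M_n/|A|$ inputs, so (2) gives $Q\le(1+1/n)^2P/\alpha$. By (2) and Lemmas 2.1(i) and 2.2, the rate $h+\gamma$ is achievable.

(Converse Part:) Suppose that a rate below $R^*$ is achievable. Then its generators satisfy $M_n\le e^{nR}$ for some $R<R^*$ and all large $n$. Put $V_n=e^{nh}$.

If $R^*=h$, take the source that is uniform on $\lceil V_n\rceil$ words. It has $\overline H_0(D|\mathbf X)=h$. The proof of (5) does not involve $q_n$, and gives $\liminf_nD_f(P\|Q)\ge f(0)>D$. This is a contradiction.

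If $R^*>h$, then $\kappa\le h$ and $\theta>0$. Moreover $R<R^*$ implies $R<\ell$ and $h-\kappa-R+\theta(\ell-R)>0$. The source for (6) satisfies $\overline H_0(D|\mathbf X)\le h$. By (1),

$$\limsup_{n\to\infty}\frac1n\log\big(D_f(P\|Q)+c\big)\ge\min\{0,h-\kappa-R\}+\theta(\ell-R)>0.$$

Thus $\limsup_nD_f(P\|Q)=\infty$, again a contradiction. ∎

**Corollary 3.2.** Under the assumptions of Theorem 3.3, the following are equivalent.

1. $f$ satisfies C3).
2. Every $R>h$ is $(D,h,0)$-achievable by polynomial-time generators.
3. Every $R>h$ is $(D,h,0)$-achievable, that is, achievable with $e^{o(n)}$ queries.

*Proof:* Statement 2 implies statement 3. By Theorem 3.3, statement 3 implies $\theta=0$, which is C3). If $\theta=0$, use the parameters following (7) in Theorem 3.1(a). The last term of (4) is then at most $e^{-\Omega(n)}e^{o(n)}$, which tends to zero. ∎

## IV. Particularization to Several Distance Measures

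The table gives the optimum rate with subexponentially many queries. For $\kappa=0$, the direct part of Theorem 3.3 uses only $O(n^2)$ queries.

| Measure | $f(t)$ | $\theta$ | $S^{(f)}(D,h,0)$ |
|---|---|---|---|
| Half variational distance | $(1-t)^+$ | $0$ | $h$ |
| Hellinger distance | $1-\sqrt t$ | $0$ | $h$ |
| Reverse KL divergence | $-\log t$ | $0$ | $h$ |
| $\chi^2(Q\Vert P)$ | $1/t-1$ | $1$ | $(h+\ell)/2$ |
| $e^{\beta D_{1+\beta}(Q\Vert P)}-1$, $\beta>0$ | $t^{-\beta}-1$ | $\beta$ | $(h+\beta\ell)/(1+\beta)$ |

Here $D_{1+\beta}$ is the Rényi divergence. The first three rates are attained in polynomial time. The same holds for the other measures evaluated in [1, Section VI], since their functions have $f(0)<\infty$.

Every Rényi order above one causes a loss. For example, binary sources with $h=0.2$ bits require $0.6$ random bits per symbol under the $\chi^2$-divergence. As the order tends to infinity, the rate tends to $\log|\mathcal X|$ for every $h$.

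## V. Second-Order Optimum Achievable Rate

**Definition 5.1.** Let $0<R<\ell$, $L\in\mathbb R$ and $0\le\kappa<\infty$. A real number $L'$ is *$(D,R,L,\kappa)$-achievable* if there are $(M_n,q_n)$-generators with

$$\limsup_{n\to\infty}\frac{\log M_n-nR}{\sqrt n}\le L',\qquad\limsup_{n\to\infty}\frac{\log q_n}{\sqrt n}\le\kappa,$$

such that $\limsup_nD_f(P\|Q)\le D$ for every general source with $\overline H_0(D,R|\mathbf X)\le L$.

**Definition 5.2** (Second-order optimum rate). $S^{(f)}(D,R,L,\kappa)$ is the infimum of these $L'$, with $\inf\emptyset=\infty$.

**Theorem 5.1.** Under C1) and C2), for $0\le D<f(0)$ and $R,L,\kappa$ as in Definition 5.1,

$$S^{(f)}(D,R,L,\kappa)=L+\big(\sigma\sqrt{\ell-R}-\kappa\big)^+.$$

Moreover, the following are equivalent.

1. $f$ satisfies C3').
2. Every $L'>L$ is achievable by polynomial-time generators.
3. Every $L'>L$ is achievable with $e^{o(\sqrt n)}$ queries.

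*Proof:* Denote the right side of the formula by $L^*$.

(Direct Part:) We may assume $\sigma<\infty$, which implies $\theta=0$. Given $L'>L^*$, choose $\gamma\in(0,L'-L^*)$. Let $T_n=\lceil e^{nR+\sqrt n(L+\gamma)}\rceil$. Let $r_n$ be the largest integer with $8^{r_n}N_n\le e^{nR+\sqrt nL'}$, so that $r_n=\Theta(\sqrt n)$. Let $g_n$ be the largest power of two not exceeding $e^{\kappa\sqrt n}$.

Apply Lemma 2.2 and Theorem 3.1(b). The argument of $f$ in (4) is $e^{-n(\ell-R)+O(\sqrt n)}$. The last term of (4) is therefore at most

$$\exp\Big\{\sqrt n\,\big(L+\gamma-\kappa-L'+\sigma\sqrt{\ell-R}+o(1)\big)\Big\},$$

which tends to zero.

(Converse Part:) Suppose that a number below $L^*$ is achievable. Then $M_n\le e^{nR+\sqrt nL'}$ for some real $L'<L^*$ and all large $n$. Apply Corollary 3.1 with $V_n=e^{nR+\sqrt nL}$. Since $q_n+1\le V_n$ for large $n$, both sources satisfy $\overline H_0(D,R|\mathbf X)\le L$.

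If $L^*=L$, then (5) gives $\liminf_nD_f(P\|Q)\ge f(0)>D$.

Otherwise $\sigma>0$, and there is $b\in(0,\ell-R)$ with $L-\kappa-L'+\sigma\sqrt b>0$. For large $n$ we have $M_nk^{-n}\le e^{-nb}$. By (6) and (1),

$$\limsup_{n\to\infty}\frac1{\sqrt n}\log\big(D_f(P\|Q)+c\big)\ge\min\{0,L-\kappa-L'\}+\sigma\sqrt b>0.$$

Both cases contradict achievability, which proves the formula.

Statement 2 implies statement 3, and the formula shows that statement 3 implies $\sigma=0$. If $\sigma=0$, use Theorem 3.1(a) with the parameters of the direct part. The last term of (4) is then at most $e^{-\Omega(\sqrt n)}e^{o(\sqrt n)}$, which proves statement 2. ∎

## VI. Sources Described by Circuits

The lower bounds above concern queries. We now give the generator a complete description of the source.

Let $\mathcal X=\{0,1\}$. A *circuit description* of $P$ is a Boolean circuit that maps each word $v$ with $|v|<n$ to a dyadic rational in $[0,1]$, written in binary. This number is the conditional probability that the next symbol is $1$. Every $P(v)$ can then be computed exactly in polynomial time.

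**Definition 6.1.** The smooth max entropy rate is *circuit-attainable* if the following holds for all $0\le h<R<\log2$. There are integers $M_n$ with $\limsup_n\frac1n\log M_n\le R$, and a deterministic algorithm that maps $n$, a circuit description and $u\in\mathcal U_{M_n}$ to a word of length $n$, such that:

- the running time is polynomial in $n$ and the size of the circuit;
- $\limsup_nD_f(P\|Q)\le D$ for every sequence of circuits describing a source with $\overline H_0(D|\mathbf X)\le h$.

Let prP, prRP and prBPP be the classes of promise problems solvable in polynomial time deterministically, with one-sided error, and with two-sided error. We use two standard facts (see [17], [20], [21]).

**F1)** If $\mathrm{prRP}=\mathrm{prP}$, then $\mathrm{prBPP}=\mathrm{prP}$.

**F2)** If $\mathrm{prBPP}=\mathrm{prP}$, then the acceptance probability of a circuit can be approximated within $\eta$ deterministically, in time polynomial in the size of the circuit and $1/\eta$.

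**Theorem 6.1.** Assume C1), C2) and $0\le D<f(0)$.

(i) If C3) holds, or if $\mathrm{prBPP}=\mathrm{prP}$, then the smooth max entropy rate is circuit-attainable.

(ii) Suppose that $f(t)\ge t^{-\theta_0}$ for some $\theta_0>0$ and all small $t$. Then the smooth max entropy rate is circuit-attainable if and only if $\mathrm{prBPP}=\mathrm{prP}$.

*Proof:* (i) Choose a rational $\xi$ with $h<\xi\log2<R$, and let $T_n=2^{\lceil\xi n\rceil}$. Under C3), use Theorem 3.1(a) with $r_n=\lceil\xi'n\rceil$ for a small rational $\xi'>0$, as in Corollary 3.2.

Now assume $\mathrm{prBPP}=\mathrm{prP}$. Write $N=2^d$, so that $d=O(n)$, and identify $\mathcal G$ with $\{0,1\}^d$. A circuit for membership in $A$ can be built in polynomial time. For $|y|\le d$, let $\alpha(y)$ be the fraction of the extensions of $y$ to length $d$ that lie in $A$.

By F2), for each positive integer $Z\le n^3$ we can compute integers $e_Z(y)$ with $|e_Z(y)-Z\alpha(y)|\le1$. For $|y|=d$ we take $e_Z(y)=Z\alpha(y)$ exactly. Define

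$$C_Z(y)=2^{d-|y|}\big(e_Z(y)-2(d-|y|)\big)^+.$$

We have $e_Z(y0)+e_Z(y1)\ge2Z\alpha(y)-2\ge2e_Z(y)-4$. Hence $C_Z(y0)+C_Z(y1)\ge C_Z(y)$. Also $C_Z=Z\mathbf 1_A$ on $\mathcal G$, and $C_Z(\emptyset)\ge N(Z\alpha-1-2d)$.

Let $M=n^2N$. The generator finds the least $Z\le n^3$ with $C_Z(\emptyset)\ge M$, applies Lemma 3.1, and then applies $G$. If there is no such $Z$, it outputs $0^n$.

For a source with $\overline H_0(D|\mathbf X)\le h$, Lemma 2.2 and (2) give $\liminf_n\alpha\ge\tau$. For large $n$, such a $Z$ therefore exists and is at most $\lceil(n^2+2d+1)/\alpha\rceil$. By (2),

$$Q\le\Big(1+\frac1n\Big)\frac Z{n^2}\,P\le\frac{1+o(1)}{\alpha}\,P.$$

Lemma 2.1(i) gives $\limsup_nD_f(P\|Q)\le D$.

(ii) Only necessity remains. Choose an integer $j\ge2$ and a rate $R$ with

$$h:=\frac{\log2}j<R<\frac{\theta_0\log2}{1+\theta_0},$$

and take the algorithm of Definition 6.1.

Given a circuit $\Gamma$ with $m$ inputs and one output, define a distribution on words of length $n=jm$ as follows. The first $m$ bits are uniform. The remaining bits are all zero if $\Gamma$ accepts the first $m$ bits, and are independent and uniform otherwise. A circuit description is computable from $\Gamma$ in polynomial time. Run the algorithm on this description with $u=1$, and let $y(\Gamma)$ be the first $m$ bits of the output.

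We claim that, for all large $m$, every $\Gamma$ with acceptance probability at least $1-1/m$ accepts $y(\Gamma)$. Otherwise, choose a counterexample for infinitely many $m$, and use a point mass at all other lengths. The resulting source has $\overline H_0(D|\mathbf X)\le h$. At each chosen length, the input $u=1$ is mapped to a word of probability $2^{-n}$. Along these lengths, Lemma 2.1(ii) gives

$$D_f(P\|Q)\ge2^{n\theta_0}M_n^{-1-\theta_0}-c\to\infty.$$

This contradicts Definition 6.1 and proves the claim.

Consider an algorithm with one-sided error at most $1/2$ that uses $m_0\ge4$ random bits on a given instance. Repeating it $m_0$ times gives a circuit $\Gamma$ with $m=m_0^2$ inputs. On a negative instance $\Gamma$ accepts nothing. On a positive instance it accepts with probability at least $1-2^{-m_0}\ge1-1/m$. Evaluating $\Gamma(y(\Gamma))$ therefore decides the instance, and the finitely many exceptional $m$ are handled by exhaustive search. Thus $\mathrm{prRP}=\mathrm{prP}$, and F1) completes the proof. ∎

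## VII. Discussion

The elementary case $\kappa>h$ of Theorem 3.3 shows that, on a finite alphabet, C3) is not needed for an optimum mapping to exist. The condition determines whether such a mapping can be evaluated with few queries. When $\theta(\ell-h)>h$, the optimum rate stays above $h$ by a fixed amount for all $\kappa\le h$. The loss then disappears only when the generator can afford to list the heavy words, as the construction in [1] does.

**Remark 7.1.** The lower bound is not caused by ignorance of the smooth entropies. Suppose that a designer who knows $P$ may choose among $J_n=e^{o(n)}$ fixed $(M_n,q_n)$-generators. Theorem 3.2 defeats all of them with one source, and the proof of (6) holds with $J_n(q_n+1)$ in place of $q_n+1$. Hence $o(n)$ bits of arbitrary advice about the source do not change Theorem 3.3. Likewise, $o(\sqrt n)$ bits do not change Theorem 5.1.

**Remark 7.2.** It matters that all randomness is counted in $M_n$. Suppose instead that $n^8$ independent uniform points of $\mathcal G$ are drawn free of charge and shared by all inputs. Their suffixes give estimates of every $\alpha(y)$ in the proof of Theorem 6.1. For each fixed source, Hoeffding's inequality and the union bound show that all these estimates are within $1/(2n^3)$, with probability tending to one. On that event the same construction incurs no loss of rate.

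## VIII. Concluding Remarks

For finite alphabets and $f$ satisfying C1) and C2), we have found the worst-case first- and second-order resolvability rates of deterministic generators with limited prefix queries. In this model, the formulas of Nomura and Yagi are attained in polynomial time exactly under the growth conditions that they imposed.

Two questions remain. The sources in Theorem 3.2 are stationary Markov chains that change with $n$, and we do not know whether the same loss occurs for the class of fixed stationary ergodic processes. We have also not treated intrinsic randomness, where the formulas of [1] need neither C3) nor C3').
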